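\documentclass[preprint,a4paper]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\bpf}{\noindent{\it Proof:~}}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\el}{\varepsilon_\ell}
\newcommand{\Dsum}{\Delta^{\mathrm{sum}}}
\newcommand{\Dmax}{\Delta^{\max}}
\newcommand{\bs}{\mathbin{\bar{*}}}

\begin{document}
\begin{frontmatter}
\title{A converse to the unification theorem of morphologic:\\
revision, fusion, abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bloch, Lang, Pino P\'erez and Uzc\'ategui showed that one operator, built from
the dilations and erosions of a theory, performs both revision and abduction.
We prove a converse for finite propositional languages and reflexive symmetric
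structuring elements: seven universal postulates characterize this operator,
and its structuring element is unique. For connected structuring elements the
characterization extends to fusion: a single postulate identifies morphological
sum merging among the majority merging operators with integrity constraints.
We also classify the pairs of structuring elements with the same last erosion,
which shows that abduction determines revision outside an explicit list of
exceptions. Finally, the last erosion alone is not characterized by any set of
universal postulates, and those it satisfies have no finite basis.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An agent may have to accept an observation that contradicts its beliefs, to
reconcile several sources, or to account for an observation compatible with
what it knows. These are the tasks of revision, fusion and abduction. Bloch,
Lang, Pino P\'erez and Uzc\'ategui~\cite{BLPU}, continuing~\cite{BPU}, derive
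operators for all three from a neighborhood relation on worlds, the
structuring element. Their unification theorem~\cite[Theorem~3]{BLPU} concerns
an operator $\circ_f$ that minimizes along the successive erosions and
dilations of a theory $\Sigma$. It yields the explanations of an observation
consistent with $\Sigma$, and the revision of $\Sigma$ by an inconsistent one.

This theorem and the accompanying rationality results go from a structuring
element to the properties of its operators. Here we ask which properties force
an operator to be morphological, and how far each task determines the others.
The answers are as follows.
\begin{itemize}
\item {\em Revision with abduction}: the operators $\circ_f$ are exactly those
satisfying seven universal postulates. The structuring element is unique and
need not be connected.
\item {\em Fusion}: a majority merging operator with integrity constraints is
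the sum operator of a connected structuring element if and only if a source
that contradicts the constraints can be weakened by one step without changing
the outcome.
\item {\em Abduction}: the last erosion determines the structuring element
except in two explicitly described situations. Yet it cannot be characterized
on its own by universal postulates.
\end{itemize}

The closest earlier work is by Georgatos, who gave finite axiomatizations of
revision by shortest paths in a graph~\cite{G09} and of three binary merging
operators on graphs~\cite{G18}. The revision part of our characterization is
an adaptation of his approach. Our contribution lies in the abductive part, in
the treatment of arbitrary profiles under constraints, and in the results on
last erosion. Revision by general distances was characterized by an infinite
family of conditions in~\cite{LMS}, and obstacles to a finite characterization
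were found in~\cite{Sch,BN}. Operators that discriminate among the models of
the initial beliefs, as $\circ_f$ does, are studied in~\cite{HW}.
Morphological reasoning has also been extended to other
logics~\cite{AABP,ABNP}. To our knowledge, no converse of the unification
theorem has been given.

Section~\ref{sec:mm} fixes the notation. Sections~\ref{sec:rev}
and~\ref{sec:fus} deal with revision and merging. Section~\ref{sec:abd} studies
abduction and ends with the main result, Theorem~\ref{th:main}.
Section~\ref{sec:end} concludes. The two proofs concerning last erosion are in
the appendix.

\section{From structuring elements to the morphological ordering}
\label{sec:mm}

In this section we recall the constructions of~\cite{BLPU} in terms of
distances.

\subsection{Dilation and erosion}

The language has finitely many propositional symbols, at least one, and
$\Omega$ is its set of worlds. A formula is identified with its set of models,
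so that $\vdash$ is inclusion and all operators are independent of syntax. A
world $x$ also stands for the formula $\{x\}$, and $\bar x$ for its negation.

A {\em structuring element} $B$ is a reflexive symmetric relation on $\Omega$,
which we view as a graph. The neighborhood $B_x$ of $x$ includes $x$. We write
$d$ for the shortest path distance, which is infinite between distinct
components. It extends to sets by taking minima, with $d(x,\bot)=\infty$. The
iterated dilations and erosions are
\[
\delta^k(\varphi)=\{x\mid d(x,\varphi)\le k\},\qquad
\varepsilon^k(\varphi)=\{x\mid d(x,\neg\varphi)>k\}.
\]
Dilations can be recognized by a classical fact about self-conjugate
maps~\cite{JT}.

\begin{lemma}\label{lem:rec}
Let $\varphi\mapsto\varphi^+$ be a map on consistent formulas such that
$\varphi\vdash\varphi^+$ and
\begin{description}
\item[(Rec)] if $\varphi^+\wedge\psi$ is consistent, so is
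$\psi^+\wedge\varphi$.
\end{description}
Then $B_x=\{x\}^+$ defines a structuring element, and
$\varphi^+=\delta(\varphi)$.
\end{lemma}

\bpf By (Rec), $x\in\varphi^+$ iff $B_x$ meets $\varphi$. For a singleton
$\varphi$ this is the symmetry of $B$, and in general it says that
$\varphi^+=\delta(\varphi)$. \epf

\subsection{Derived operators}

Let $\Sigma$ and $\alpha$ be consistent. The revision $\Sigma\circ\alpha$ is
$\delta^n(\Sigma)\wedge\alpha$ if $n=d(\Sigma,\alpha)$ is finite, and is
$\Sigma$ otherwise.

A {\em profile} $\Phi$ is a finite non-empty multiset of consistent formulas.
For connected $B$, the formulas $\Dsum_\mu(\Phi)$ and $\Dmax_\mu(\Phi)$ consist
of the models $x$ of $\mu$ minimizing, respectively,
\[
D_\Phi(x)=\sum_{\varphi\in\Phi}d(x,\varphi)\qquad\mbox{and}\qquad
\max_{\varphi\in\Phi}d(x,\varphi).
\]

The {\em depth} of $x$ in $\varphi$ is $d(x,\neg\varphi)$. The {\em last
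erosion} $\el(\varphi)$ is the set of deepest models of $\varphi$, with
$\el(\bot)=\bot$. Infinite depth corresponds to a non-empty fixed point of the
erosion. For $\alpha$ and $\gamma$ consistent with $\Sigma$, there are three
ways for $\gamma$ to explain $\alpha$:
\begin{itemize}
\item $\alpha\rhd_1^{\ell ne}\gamma$ iff
$\Sigma\wedge\gamma=\el(\Sigma\wedge\alpha)$;
\item $\alpha\rhd_2^{\ell ne}\gamma$ iff
$\Sigma\wedge\gamma\vdash\el(\Sigma\wedge\alpha)$;
\item $\alpha\rhd^{\ell c}\gamma$ iff all models of $\Sigma\wedge\gamma$ are
among the models of $\alpha$ that are deepest in $\Sigma$.
\end{itemize}

\subsection{Morphological ordering}

Set $\kappa_\Sigma(x)=d(x,\Sigma)-d(x,\neg\Sigma)$. One of the two terms is
zero, so this is defined in $\mathbb Z\cup\{\pm\infty\}$. We have
$\delta^k(\Sigma)=\{\kappa_\Sigma\le k\}$ and
$\varepsilon^k(\Sigma)=\{\kappa_\Sigma<-k\}$. Hence $\kappa_\Sigma$ induces the
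pre-order $\preceq_f$ of~\cite{BLPU}, and the unified operator is
\[
\Sigma\circ_f\alpha=
\begin{cases}
\{x\in\alpha\mid \kappa_\Sigma(x)\mbox{ is minimal on }\alpha\}
 & \mbox{if } d(\Sigma,\alpha)<\infty,\\
\Sigma & \mbox{otherwise.}
\end{cases}
\]
The unification theorem reads as follows, with entailment taken modulo $\Sigma$
in its first part.

\begin{theo}[\cite{BLPU}]\label{th:source}
If $\alpha$ and $\gamma$ are each consistent with $\Sigma$, then
$\alpha\rhd^{\ell c}\gamma$ iff $\Sigma\wedge\gamma\vdash\Sigma\circ_f\alpha$.
If $\Sigma\wedge\alpha$ is inconsistent, then
$\Sigma\circ\alpha=\Sigma\circ_f\alpha$.
\end{theo}

\section{Belief revision}\label{sec:rev}

In this section we recover the structuring element from the treatment of inputs
that contradict the theory. A {\em change operator} $*$ maps each pair of
consistent formulas to a consistent formula. We say that $\Sigma$ {\em accepts}
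$\alpha$ if $\Sigma*\alpha\vdash\alpha$. We put
$\Sigma^+=\Sigma\vee(\Sigma*\neg\Sigma)$ for $\Sigma\ne\top$, and
$\top^+=\top$. Consider these postulates:
\begin{description}
\item[(U1)] $\Sigma$ accepts $\alpha$, or $\Sigma*\alpha=\Sigma$.
\hfill(Relative success)
\item[(U2)] If $\Sigma\wedge\alpha\ne\bot$, then
$\Sigma*\alpha\vdash\Sigma\wedge\alpha$. \hfill(Preservation)
\item[(U3)] If $\Sigma$ accepts $\alpha$ and $\alpha\vdash\beta$, then $\Sigma$
accepts $\beta$. \hfill(Monotony)
\item[(U4)] If $\Sigma$ accepts $\alpha$ and
$(\Sigma*\alpha)\wedge\beta\ne\bot$, then\\
$\Sigma*(\alpha\wedge\beta)=(\Sigma*\alpha)\wedge\beta$. \hfill(Conjunction)
\item[(U5)] The map $\Sigma\mapsto\Sigma^+$ satisfies (Rec).
\hfill(Reciprocity)
\item[(U6)] If $\Sigma^+\wedge\alpha=\bot$, then
$(\Sigma*\alpha)\wedge\alpha=(\Sigma^+*\alpha)\wedge\alpha$. \hfill(Iteration)
\end{description}
The first four are in the style of credibility-limited revision~\cite{BFKP},
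with vacuity weakened to (U2). The last two, and the next proposition, adapt
geodesic revision~\cite{G09} to an operator that may reject its input.

\begin{proposition}\label{prop:rev}
If $*$ satisfies (U1) and (U3)--(U6), then $B_x=\{x\}^+$ is a structuring
element, and $\Sigma*\alpha=\Sigma\circ\alpha$ whenever
$\Sigma\wedge\alpha=\bot$.
\end{proposition}

\bpf Lemma~\ref{lem:rec} gives $B$, with $\Sigma^+=\delta(\Sigma)$. Let
$n=d(\Sigma,\alpha)\ge1$.

If $n=1$, then $\Sigma^+\neq\Sigma$, so (U1) gives
$\Sigma*\neg\Sigma=\delta(\Sigma)\wedge\neg\Sigma$. By (U4),
$\Sigma*\alpha=\delta(\Sigma)\wedge\alpha$. If $1<n<\infty$, then (U6) and
induction give $(\Sigma*\alpha)\wedge\alpha=\delta^n(\Sigma)\wedge\alpha$. This
is consistent, so $\Sigma*\alpha\neq\Sigma$, and (U1) yields
$\Sigma*\alpha=\delta^n(\Sigma)\wedge\alpha$.

If $n=\infty$, let $\Gamma$ be the fixed point of the dilations of $\Sigma$.
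Since $\Gamma^+=\Gamma$, it does not accept $\neg\Gamma$, and by (U3) it does
not accept $\alpha$. Thus $(\Gamma*\alpha)\wedge\alpha=\bot$ by (U1). Repeated
use of (U6) gives $(\Sigma*\alpha)\wedge\alpha=\bot$, and so
$\Sigma*\alpha=\Sigma$. \epf

\section{Belief merging}\label{sec:fus}

In this section we characterize the two morphological merging operators.
Multiset union is written additively. An {\em IC merging operator}~\cite{KP}
satisfies syntax independence (IC3), which is automatic here, and:
\begin{description}
\item[(IC0)] $\Delta_\mu(\Phi)\vdash\mu$.
\item[(IC1)] If $\mu\neq\bot$, then $\Delta_\mu(\Phi)\neq\bot$.
\item[(IC2)] If $\bigwedge\Phi\wedge\mu\neq\bot$, then
$\Delta_\mu(\Phi)=\bigwedge\Phi\wedge\mu$.
\item[(IC4)] If $\varphi\vee\psi\vdash\mu$, then $\Delta_\mu(\varphi+\psi)$
meets $\varphi$ iff it meets $\psi$.
\item[(IC5--6)] If $\Delta_\mu(\Phi)\wedge\Delta_\mu(\Psi)$ is consistent, it
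equals $\Delta_\mu(\Phi+\Psi)$.
\item[(IC7--8)] If $\Delta_\mu(\Phi)\wedge\nu$ is consistent, it equals
$\Delta_{\mu\wedge\nu}(\Phi)$.
\end{description}
It is a {\em majority} operator if moreover:
\begin{description}
\item[(Maj)] For all $\Phi,\Psi,\mu$ there is an $n$ with
$\Delta_\mu(\Phi+n\Psi)\vdash\Delta_\mu(\Psi)$.
\end{description}

\begin{theo}[\cite{KP}]\label{th:KP}
$\Delta$ is an IC merging operator iff there are total pre-orders $\le_\Phi$
on $\Omega$ with $\Delta_\mu(\Phi)=\min(\mu,\le_\Phi)$ and such that:
\begin{enumerate}
\item[(S1)] the models of $\bigwedge\Phi$ are tied and strictly precede all
other worlds;
\item[(S2)] for each $x\in\varphi$ there is $y\in\psi$ with
$y\le_{\varphi+\psi}x$;
\item[(S3)] $x\le_\Phi y$ and $x\le_\Psi y$ imply $x\le_{\Phi+\Psi}y$, strictly
if one premise is strict.
\end{enumerate}
\end{theo}

Put $\varphi^+=\varphi\vee\Delta_{\neg\varphi}(\varphi)$. This weakens a source
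by the worlds it ranks next after its own models. Our postulate, in which
$\Phi$ may be empty, says that such a concession has no effect when it is made
by a source that contradicts the constraints:
\begin{description}
\item[(Con)] If $\varphi\wedge\mu=\bot$, then
$\Delta_\mu(\Phi+\varphi)=\Delta_\mu(\Phi+\varphi^+)$. \hfill(Concession)
\end{description}

\begin{theo}\label{th:sum}
For an IC merging operator $\Delta$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Delta=\Dsum$ for a connected structuring element $B$;
\item[(b)] $\Delta$ satisfies (Con) and (Maj);
\item[(c)] $\Delta$ satisfies (Con), and $\varphi\mapsto\varphi^+$ satisfies
(Rec).
\end{enumerate}
In that case $B$ is unique, and $B_x=\{x\}^+$.
\end{theo}

Condition (b) mentions no graph, distance or aggregation function. Postulate
(Con) is analogous to the invariance under individual changes of origin that
characterizes utilitarianism~\cite{AG}. Pairing the sources across an edge, as
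in Step~2 below, is familiar from axiomatizations of the median
function~\cite{BCCV}. There the graph is given, the sources are single vertices
and there are no constraints.

\medskip
\bpf Under (a) we have $\varphi^+=\delta(\varphi)$, which gives uniqueness.
Outside $\varphi$ we have $d(\cdot,\delta(\varphi))=d(\cdot,\varphi)-1$, which
gives (Con). (Maj) follows from $D_{\Phi+n\Psi}=D_\Phi+nD_\Psi$. So (a) implies
(b).

For the other implications we use Theorem~\ref{th:KP}. Call a profile
{\em neutral} on $\{x,y\}$ if it ties $x$ and $y$. Two facts are needed.
\begin{enumerate}
\item[(A)] Adding or removing a neutral profile does not change the comparison
of $x$ and $y$, and a formula containing both is neutral. This follows from
(S3) and (S1).
\item[(B)] If $x\in\min(\varphi,\le_\psi)$ and $y\in\min(\psi,\le_\varphi)$,
then $\varphi+\psi$ is neutral on $\{x,y\}$. Indeed, by (A), $x$ is minimal in
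$\varphi$ and $y$ is minimal in $\psi$ for $\le_{\varphi+\psi}$, and (S2)
applies in both directions.
\end{enumerate}

{\em Step 1: (b) implies (c).} By (Maj) and (S3), if $u<_\Psi v$ then
$u<_{\Phi+n\Psi}v$ for all large $n$. Suppose that $y\in\varphi^+\wedge\psi$
while $\psi^+\wedge\varphi=\bot$. Choose $x\in\min(\varphi,\le_\psi)$. Since
$\psi\ne\top$, we can also choose $q\in\psi^+\setminus\psi$. The worlds $x,y,q$
are distinct.

The world $y$ is $\le_\varphi$-minimal in $\neg\varphi$, hence in $\psi$ and in
$\psi^+$. By (Con), $x\in\min(\varphi,\le_{\psi^+})$. By (B), both
$\varphi+\psi$ and $\varphi+\psi^+$ are neutral on $\{x,y\}$. Adding one and
removing the other, we see that exchanging $\psi$ and $\psi^+$ in a profile
never changes the comparison of $x$ with $y$. By (Con) with $\mu=\{x,q\}$, it
never changes the comparison of $x$ with $q$ either.

Choose $k$, and then $n\geq1$, such that
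\begin{equation}\label{eq:kn}
q<_{\bar q+k\bar y}y,\qquad y<_{n\psi+(k+1)\bar y}q.
\end{equation}
Choose $a$ such that $n\psi^++a\bar x$ ranks both $y$ and $q$ strictly before
$x$. Let $i$ be the largest integer for which $y<x$ still holds after adding
$i\bar y$. Let $j$ be the largest for which $q<x$ still holds after adding
$j\bar q$. Put $\Theta=a\bar x+i\bar y+j\bar q$. As $\bar q$ is neutral on
$\{x,y\}$ and $\bar y$ on $\{x,q\}$, we obtain
\[
y<x\le q\ \mbox{ for }\Theta+n\psi^++\bar q,\qquad
q<x\le y\ \mbox{ for }\Theta+n\psi^++\bar y.
\]
In the first profile, $\psi^+$ is neutral on $\{y,q\}$. In the second, both
comparisons survive the replacement of $\psi^+$ by $\psi$. Therefore
\begin{equation}\label{eq:theta}
y<_{\Theta+\bar q}q,\qquad q<_{\Theta+n\psi+\bar y}y.
\end{equation}
By (\ref{eq:kn}), (\ref{eq:theta}) and (S3), the profile
\[
(\Theta+\bar q)+(n\psi+(k+1)\bar y)=(\Theta+n\psi+\bar y)+(\bar q+k\bar y)
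\]
satisfies both $y<q$ and $q<y$. This contradiction proves (Rec).

Now assume (c). Lemma~\ref{lem:rec} gives $B$ with $\varphi^+=\delta(\varphi)$.
It is connected, since $\varphi^+\neq\varphi$ for every consistent
$\varphi\neq\top$.

{\em Step 2: if $x\ne y$ are adjacent and $D_\Phi(x)=D_\Phi(y)$, then $\Phi$ is
neutral on $\{x,y\}$.} Dilating a member of $\Phi$ that contains neither world
preserves their comparison, by (Con), and preserves $D_\Phi(x)-D_\Phi(y)$. So
we may assume that every member contains $x$ or $y$. Those containing both are
neutral. The others can be grouped in pairs $\varphi,\psi$ with
$x\in\varphi\setminus\psi$ and $y\in\psi\setminus\varphi$, because
$D_\Phi(x)=D_\Phi(y)$.

Since $x\in\{y\}^+$, the world $x$ is $\le_y$-minimal in $\bar y$, hence in
$\varphi$. By (B), $\varphi+y$ is neutral. For the same reason $\psi+x$ and
$x+y$ are neutral. By (A), each $\varphi+\psi$ is neutral, and so is $\Phi$.

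{\em Step 3: arbitrary pairs.} By Step~2, connectedness and transitivity, a
profile $\Psi$ with $D_\Psi$ constant ties all worlds. The function
$d(\cdot,\bar v)$ is the indicator function of $v$. So, with $M=\max D_\Phi$,
this applies to both
\[
\sum_{v\in\Omega}\bar v\qquad\mbox{and}\qquad
\Phi+\sum_{v\in\Omega}(M-D_\Phi(v))\,\bar v .
\]
Let $x\neq y$ with $t=D_\Phi(y)-D_\Phi(x)\ge0$. On $\{x,y\}$, every $\bar v$
with $v\neq x,y$ is neutral. The first profile shows that $\bar x+\bar y$ is
neutral, and the second then shows that $\Phi+t\bar x$ is neutral. If $t=0$,
then $\Phi$ ties $x$ and $y$. If $t>0$, then $y<_{t\bar x}x$, and (S3) forces
$x<_\Phi y$. Thus $D_\Phi$ induces $\le_\Phi$, which is (a). \epf

The max operator is simpler, and corresponds to simultaneous concessions.

\begin{proposition}\label{prop:max}
$\Delta=\Dmax$ for a connected structuring element iff $\Delta$ satisfies
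(IC0)--(IC4) and
$\Delta_\mu(\Phi)=\Delta_\mu(\sum_{\varphi\in\Phi}\varphi^+)$ whenever
$\bigwedge\Phi\wedge\mu=\bot$.
\end{proposition}

\bpf The operator $\Dmax$ satisfies (IC0)--(IC4)~\cite{KP}. Dilating all the
sources lowers the maximal distance by one outside $\bigwedge\Phi$, which gives
the last condition.

Conversely, let $\varphi$ and $\psi$ be disjoint, with $\varphi^+$ meeting
$\psi$, and put $\mu=\varphi\vee\psi$. By the last condition and (IC2),
$\Delta_\mu(\varphi+\psi)=\varphi^+\wedge\psi^+\wedge\mu$. This meets $\psi$,
hence $\varphi$ by (IC4). So (Rec) holds, and as above
$\varphi^+=\delta(\varphi)$ for a connected $B$. For consistent $\mu$, apply
the last condition until the profile becomes consistent with $\mu$, and then
apply (IC2). The result is $\Dmax_\mu(\Phi)$. \epf

\section{Abduction}\label{sec:abd}

We first determine how much of the structuring element the last erosion
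retains. We then show that universal postulates cannot describe it in
isolation, and finally we characterize the unified operator.

\subsection{Structuring elements with the same last erosion}

\begin{defi}
A {\em spider} is a graph partitioned into non-empty sets
$U,K_1,Z_1,\dots,K_m,Z_m$, with $m\ge2$, such that:
\begin{itemize}
\item each $K_i$ is a clique, completely joined to $U\cup Z_i$;
\item there are no other edges between distinct parts;
\item if $m\ge3$, each $Z_i$ is a clique.
\end{itemize}
The sets $K_i\cup Z_i$ are its {\em legs}. Its {\em closure} is obtained by
making $\bigcup_iK_i$ a clique.
\end{defi}

The smallest spider is a path on five vertices, and its closure joins the
second vertex to the fourth. Replacing the middle vertex by four copies gives
an example on three propositional symbols.

\begin{theo}\label{th:spider}
Two distinct structuring elements have the same last erosion iff one of the
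following holds:
\begin{enumerate}
\item[(i)] one is the identity relation and the other is the complete relation;
\item[(ii)] they have the same components, they are a spider and its closure on
one component, and every other component is a clique of both.
\end{enumerate}
\end{theo}

The proof is in the appendix. In case (ii), the neighborhood of a world of
$Z_i$ is strictly smaller than that of a world of $K_i$. So this case never
involves a structuring element invariant under translations of the cube, such
as a Hamming ball.

\subsection{Rationality postulates}

A {\em selection operator} maps each formula $\alpha$ of a finite language to a
formula $c(\alpha)\vdash\alpha$ that is consistent whenever $\alpha$ is. A
{\em universal postulate} is the universal closure of a Boolean combination of
equations between terms built from variables, connectives and the operator
symbol. It is {\em valid} if every last erosion, on every finite language,
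satisfies it.

With $\Sigma=\top$, the postulates examined in~\cite{BLPU} for
$\rhd_1^{\ell ne}$ and $\rhd_2^{\ell ne}$, most of which come from~\cite{PU},
can all be written in this form. For instance, ``every explanation of $\alpha$
entails $\beta$'' becomes $c(\alpha)\vdash\beta$. Here is a further family,
modeled on the loop condition of~\cite{LMS}, with $n\ge2$ and indices modulo
$n$:
\begin{description}
\item[(Loop$_n$)] If $\alpha_0,\dots,\alpha_{n-1}$ are consistent and
$\alpha_{i-1}\vdash c(\neg\alpha_i)$ for all $i$, then
$\alpha_1\vdash c(\neg\alpha_0)$.
\end{description}

\begin{theo}\label{th:no}~
\begin{enumerate}
\item Some selection operator satisfies all valid universal postulates but is
not the last erosion of any structuring element.
\item Every (Loop$_n$) is valid. For every finite set of valid universal
postulates, some selection operator satisfies this set and violates some
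(Loop$_n$).
\end{enumerate}
Both statements remain true if validity refers only to connected structuring
elements.
\end{theo}

The proof is in the appendix. Its second part adapts the ``hamster wheel''
argument of Schlechta~\cite{Sch} and Ben-Naim~\cite{BN} to deepest points in
unweighted graphs.

\subsection{Unified view: the representation theorem}

One postulate suffices to tie the relation $\rhd^{\ell c}$ to revision. For a
change operator $*$, let $\Gamma\bs\alpha$ be $\Gamma*\alpha$ if $\Gamma$ is
consistent and accepts $\alpha$, and let it be $\alpha$ otherwise.
\begin{description}
\item[(U7)] If $\alpha\vdash\Sigma$ and
$(\Sigma*\alpha)\wedge(\neg\Sigma\bs\alpha)\neq\bot$, then\\
$\Sigma*\alpha=\neg\Sigma\bs\alpha=\alpha$. \hfill(Opposition)
\end{description}
Thus two agents with opposite theories never select a common model of $\alpha$,
unless both are indifferent among all its models.

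\begin{theo}\label{th:main}
In a finite propositional language, and for reflexive symmetric structuring
elements, the following hold.
\begin{enumerate}
\item A change operator $*$ satisfies (U1)--(U7) iff it is the operator
$\circ_f$ of a structuring element $B$. This element is unique, and is given by
$B_x=\{x\}^+$. It is connected iff every input is accepted.
\item Let $\Delta$ be an IC merging operator and $*$ a change operator with
$\Sigma*\alpha=\Delta_\alpha(\Sigma)$ whenever $\Sigma\wedge\alpha=\bot$. Then
$(\Delta,*)=(\Dsum,\circ_f)$ for some connected $B$ iff $\Delta$ satisfies
(Maj) and (Con), and $*$ satisfies (U2), (U4) and (U7).
\item Distinct structuring elements have distinct revision operators. They have
the same relation $\rhd^{\ell c}$ for every $\Sigma$ exactly in case (i) of
Theorem~\ref{th:spider}. They have the same relation $\rhd_1^{\ell ne}$ (or
$\rhd_2^{\ell ne}$) for every $\Sigma$ exactly in cases (i) and (ii).
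\end{enumerate}
\end{theo}

\bpf (1) Let $*$ be $\circ_f$. Then $\Sigma$ accepts $\alpha$ iff
$d(\Sigma,\alpha)<\infty$. This gives the assertion on connectedness, and
(U1)--(U4) follow from the definition by minimization. We have
$\Sigma^+=\delta(\Sigma)$, which gives (U5) and uniqueness. Outside
$\delta(\Sigma)$ we have $\kappa_{\delta(\Sigma)}=\kappa_\Sigma-1$, which gives
(U6). For $\alpha\vdash\Sigma$,
\begin{equation}\label{eq:opp}
\neg\Sigma\bs\alpha=
\{x\in\alpha\mid\kappa_\Sigma(x)\mbox{ is maximal on }\alpha\}.
\end{equation}
This includes the case $d(\neg\Sigma,\alpha)=\infty$, in which
$\kappa_\Sigma=-\infty$ on $\alpha$. A function whose minimum and maximum are
attained at the same point is constant, so (U7) holds.

Conversely, assume (U1)--(U7). Proposition~\ref{prop:rev} gives $B$ such that
$*$ and $\circ_f$ agree on disjoint formulas. In particular (\ref{eq:opp})
holds for $*$. Let $x,y\in\Sigma$. By (U2), $\Sigma*\{x,y\}$ is a non-empty
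subset of $\{x,y\}$. If $\kappa_\Sigma(x)=\kappa_\Sigma(y)$, then
$\neg\Sigma\bs\{x,y\}=\{x,y\}$, and (U7) gives $\Sigma*\{x,y\}=\{x,y\}$. If
$\kappa_\Sigma(x)<\kappa_\Sigma(y)$, then $\neg\Sigma\bs\{x,y\}=\{y\}$, and
(U7) forces $\Sigma*\{x,y\}=\{x\}$.

Now let $\alpha$ meet $\Sigma$, and put $R=\Sigma*\alpha$. By (U2),
$R\vdash\Sigma\wedge\alpha$. For $x\in R$ and $y\in\Sigma\wedge\alpha$, (U4)
gives $R\cap\{x,y\}=\Sigma*\{x,y\}$. Hence
$\kappa_\Sigma(x)\le\kappa_\Sigma(y)$, with equality iff $y\in R$. Since
$\kappa_\Sigma$ is negative exactly on $\Sigma$, we conclude that
$R=\Sigma\circ_f\alpha$.

(2) Necessity follows from (1) and Theorem~\ref{th:sum}. Conversely,
Theorem~\ref{th:sum} gives a connected $B$ with $\Delta=\Dsum$, so $*$ and
$\circ_f$ agree on disjoint formulas. From this agreement, the two preceding
paragraphs derive $*=\circ_f$ using only (U2), (U4) and (U7).

(3) Revision determines $B$, because $B_x=x\vee(x\circ\bar x)$. The relations
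$\rhd_i^{\ell ne}$ are defined from $\el$, and each determines $\el$ when
$\Sigma=\top$, so Theorem~\ref{th:spider} applies. The relations
$\rhd^{\ell c}$ also determine $\el$, by taking $\alpha=\top$ and varying
$\Sigma$. It remains to compare them in the two exceptional cases. In case (i)
they coincide, since $\kappa_\Sigma$ is constant on $\Sigma$ for both elements.
In case (ii), take $y\in K_1$, $x\in K_2$ and $u\in U$. Then
$\bar y\circ_f\{x,u\}$ is $\{x\}$ for the spider and $\{x,u\}$ for its closure,
so the relations differ by Theorem~\ref{th:source}. \epf

\begin{example}
None of (U5), (U6), (U7) follows from the other six postulates.
\begin{itemize}
\item Minimize $e(\Sigma,x)-e(\neg\Sigma,x)$ over $x\in\alpha$, where $e$ is
the directed distance on an oriented cycle through four worlds. Only (U5)
fails.
\item Do the same on three symbols, with $e$ the Hamming distance truncated at
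$2$. Only (U6) fails, for instance at $\Sigma=\{000\}$ and
$\alpha=\{110,111\}$.
\item For the revision $\circ$ of the unit Hamming ball on two symbols, only
(U7) fails, for instance at $\Sigma=\{00,01,10\}$ and $\alpha=\{00,01\}$.
\end{itemize}
\end{example}

The Hamming ball is singled out by a weak form of Parikh's relevance
postulate~\cite{Par}:
\begin{description}
\item[(P)] If $\Sigma=\varphi\wedge\psi$ and $\psi$ shares no symbol with
$\varphi$ or $\alpha$, then $\Sigma*\alpha\vdash\psi$.
\end{description}

\begin{corollary}
The operator $\circ_f$ of the unit Hamming ball is the only change operator
that accepts every input and satisfies (U1)--(U7) and (P). Merging by the sum
of Hamming distances is the only IC majority operator that satisfies (Con) and
for which $(\Sigma,\alpha)\mapsto\Delta_\alpha(\Sigma)$ satisfies (P).
\end{corollary}

\bpf For the Hamming distance, a model of $\alpha$ nearest to a world $x$
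agrees with $x$ on the symbols absent from $\alpha$. This gives (P) for both
operators.

Conversely, Theorem~\ref{th:main} or Theorem~\ref{th:sum} supplies a connected
$B$. Let $x^p$ be $x$ with the symbol $p$ flipped, and let $\alpha$ be the
literal on $p$ that is false in $x$. By (P), $x^p$ is the only model of
$\alpha$ nearest to $x$. Hence every neighbor of $x$ other than $x$ has the
form $x^p$. A shortest path from $x$ to $\alpha$ ends at $x^p$. Its last edge
flips $p$ and nothing else, so this edge starts at $x$. Thus $B$ is the unit
Hamming ball. \epf

\section{Final remarks and perspectives}\label{sec:end}

The unified operator and, for connected structuring elements, the two merging
operators are characterized by finitely many postulates, and the structuring
element can be read off from each of them. The last erosion carries almost the
same information, but no set of universal postulates characterizes it.

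The relation $\rhd^{\ell c}$ has been characterized jointly with revision. We
have not determined whether it has a finite universal axiomatization on its
own. Our proofs use the finiteness of the language and the symmetry of the
structuring element. A next step would be to examine which of the results
survive in the settings of~\cite{AABP,ABNP}.

\appendix
\section{Proofs}

Here graphs may have any finite number of vertices. We write $c$ for $\el$,
$h_A(x)=d(x,\neg A)$ for the depth, $r(A)=\max h_A$, and $B_x^2=\delta(B_x)$.
Note that $r$ is monotone under inclusion.

\medskip
\noindent{\bf Two lemmas on connected graphs.}
In a connected graph, put
\[
Z_x=\{z\mid B_z^2\subseteq B_x\},\qquad K_x=\{p\mid B_p=B_x\}.
\]
Call $x$ {\em hidden} if $Z_x\neq\emptyset$, and {\em visible} otherwise.

\begin{lemma}\label{lem:vis}
Let $B$ be connected.
\begin{enumerate}
\item[(a)] If $z\in Z_x$, then $z\in B_x$ and $B_z^2=B_x$. If also
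$B_x\subseteq A$, then $h_A(z)=h_A(x)+1$.
\item[(b)] If $z\in Z_x$, every hidden world of $B_z$ lies in $K_x$. If also
$B_x\ne\Omega$, then $z$ is visible.
\item[(c)] A world $x$ is visible iff $x\in c(A)\neq A$ for some $A$. In that
case $B_x$ is the least such $A$, and $r(B_x)=2$.
\end{enumerate}
\end{lemma}

\bpf (a) From $z\in B_z^2\subseteq B_x$ we get $x\in B_z$, so
$B_x\subseteq B_z^2$. Hence $\delta^{k+1}(z)=\delta^k(x)$ for $k\ge1$, which
gives the relation between depths.

(b) Let $p\in B_z$ and $z'\in Z_p$. Then $z'\in B_p\subseteq B_z^2=B_x$, so
$B_x\subseteq B_{z'}^2=B_p$ and $p\in K_x$. If $z$ itself is hidden, then
$B_z=B_x=B_z^2$, and connectedness gives $B_x=\Omega$.

(c) The set $Z_x$ consists of the worlds of depth at least $3$ in $B_x$. If it
is empty, then $h_{B_x}(x)=r(B_x)=2$ and some neighbor of $x$ has depth $1$. So
$x\in c(B_x)\neq B_x$. Conversely, if $x\in c(A)\neq A$, then
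$2\le h_A(x)<\infty$. Thus $B_x\subseteq A$, and $Z_x$ is empty by (a). \epf

\begin{lemma}\label{lem:spider}
Let $B$ and $B'$ be connected with the same last erosion, and suppose that
$x,y$ are adjacent in $B'$ but not in $B$. Then $B$ is a spider, with a
partition in which $\bigcup_iK_i$ is the set of hidden worlds.
\end{lemma}

\bpf Unprimed notation refers to $B$. By Lemma~\ref{lem:vis}(c), the two graphs
have the same visible worlds, with the same neighborhoods. So $x$ and $y$ are
hidden. A world $z\in Z_x$ has $d(z,y)\ge3$. Hence no $B_p$ equals $\Omega$,
and every $Z_p$ consists of visible worlds. In particular $x\in B'_z$, so
$d'(z,y)\le2$. We obtain two facts:
\begin{enumerate}
\item[(F1)] If $y\notin A$ and $c(A)$ meets $Z_x$, then $r'(A)\le2$.
\item[(F2)] If $w$ is visible, $B_w\subseteq A$ and $w\notin c(A)$, then
$r'(A)>h'_A(w)\ge2$.
\end{enumerate}
Everything below also holds with $x$ and $y$ exchanged.

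{\em Step 1: visible worlds.} We claim that
\begin{equation}\label{eq:star}
B_w^2\subseteq B_w\cup B_x\quad\mbox{for every visible }w\notin B_y.
\end{equation}
Otherwise put $A=B_w\cup B_x$. Then $y\notin A$ and $h_A(w)=2\le h_A(x)$. Every
world of $A$ has depth at most $h_A(x)+1$, and this value is attained on $Z_x$.
So $Z_x\subseteq c(A)$ and $w\notin c(A)$, and (F1) contradicts (F2). It
follows from (\ref{eq:star}) that every world at distance exactly $2$ from $y$
is hidden, and likewise for $x$.

{\em Step 2: the legs of $x$ and $y$.} Put $U=B_x\cap B_y$. Let $p\in B_x$ be
hidden, and take $z\in Z_p$. Then $d(z,x)\le2$ and $z$ is visible, so
$x\in B_z$. By Lemma~\ref{lem:vis}(b), $p\in K_x$. As $K_x$ misses $B_y$, all
worlds of $U$ are visible.

Let $w\in B_x\setminus(K_x\cup U)$, so that (\ref{eq:star}) applies to $w$.
Suppose that $v\in B_w\setminus B_x$. Then $d(v,x)=2$, so $v$ is hidden. A
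world $z\in Z_v$ has $d(z,x)\ge3$, since $x\notin B_v=B_z^2$. But
$z\in B_w^2\subseteq B_w\cup B_x\subseteq B_x^2$, a contradiction. Hence
$B_w\subseteq B_x$, and (\ref{eq:star}) gives $w\in Z_x$. The worlds of $Z_x$
are at distance at least $3$ from $y$, so their neighborhoods miss $U$. Thus
$B_x\setminus U=K_x\cup Z_x$.

{\em Step 3: the other legs.} Let $p\notin B_x\cup B_y$ have a neighbor in $U$.
It is hidden by Step~1. Let $z\in Z_p$. Since $x,y\notin B_p=B_z^2$, the set
$B_z$ misses $B_x\cup B_y$. By (\ref{eq:star}) and its symmetric version,
$B_p\subseteq B_z\cup U$. So $B_z=B_p\setminus U$ for every $z\in Z_p$, and in
particular $Z_p$ is a clique.

The hidden worlds of $B_z$ are those of $K_p$. A visible $w\in B_z$ has no
neighbor in $U$, by Step~1. Hence $B_w\subseteq B_p\setminus U=B_z$, and
$w\in Z_p$. Again $B_p\setminus U=K_p\cup Z_p$, and $Z_p$ has no neighbor in
$U$.

{\em Step 4: assembling the legs.} For $p=x$, $p=y$, or $p$ as in Step~3, the
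set $L_p=B_p\setminus U$ is connected and all its neighbors lie in $B_p$. So it
is a component of the graph with $U$ removed. As $B$ is connected and
$L_x\ne L_y$, the set $U$ is non-empty and every component of that graph
contains a world adjacent to $U$. Thus every such component is some $L_p$. If
there are only two, $B$ is a spider.

Suppose there is a third one, $L_p$. Every world is within distance $3$ of $y$.
So $Z_x\subseteq c(\bar y)$, and $r'(\bar y)\le2$ by (F1). Let $w\in Z_x$, and
suppose that $u\in B_x\setminus(B_w\cup B_p)$. In $A=\Omega\setminus\{y,u\}$
the world $w$ has depth $2$, whereas the worlds of $Z_p$ have depth at least
$3$. By (F2), $r'(\bar y)\ge r'(A)\ge3$, a contradiction. Hence
$B_x\subseteq B_w\cup B_p$. As $B_w$ misses $U$, we get $U\subseteq B_p$. As
$B_p$ misses $Z_x$, we get $Z_x\subseteq B_w$. So every $K_p$ is completely
joined to $U$, and $Z_x$ and likewise $Z_y$ are cliques. \epf

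\noindent{\bf Proof of Theorem~\ref{th:spider}.}

{\em Sufficiency.} In case (i) both last erosions are the identity map. In case
(ii), let $C$ be the spider component and $K=\bigcup_iK_i$. We compare the
worlds farthest from a set $S\neq\Omega$. If $S$ misses some components, their
union is the answer for both graphs. So assume that $S$ meets every component.
Worlds outside $C$ are then within distance $1$ of $S$.

Suppose that $S$ meets $U$ or meets every leg. Then in the spider
$K\subseteq\delta(S)$ and $C\subseteq\delta^2(S)$. The added edges lie inside
$K$ and do not change $\delta(S)$, so all distances to $S$ are unchanged.

Otherwise, let $Z$ be the union of the sets $Z_i$ over the legs missed by $S$.
Put $t=1$ if $S$ meets $K$, and $t=2$ if not. The worlds of $Z$ are at distance
$t+2$ in the spider and $t+1$ in its closure, and the corresponding $K_i$ are
one step nearer. All remaining worlds are within distance $t$. This is clear
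for $U$, and for the legs met by $S$ when $t=2$. When $t=1$, either $m\geq3$
and the legs are cliques, or $m=2$ and the only leg met by $S$ is met in $K$.
So the farthest set is $Z$ in both graphs.

{\em Necessity for connected graphs.} We may assume $B'\not\subseteq B$. By
Lemma~\ref{lem:spider}, $B$ is a spider. Its closure $\hat B$ has the same last
erosion. Spiders have diameter $4$ and $\hat B$ has diameter $3$, so the lemma
gives $B'\subseteq\hat B$. If this inclusion were strict, the lemma would apply
to $B'$ too. In a spider as in the lemma, two hidden worlds are adjacent iff
they have the same visible neighbors. By Lemma~\ref{lem:vis}(c), such a spider
is determined by $c$, which would give $B'=B$. Hence $B'=\hat B$.

{\em Necessity in general.} Let $C$ be a component of $B$ with
$2\le|C|<|\Omega|$. For each $x\in C$ we have $c(\bar x)=\neg C\neq\bar x$.
Hence no edge of $B'$ leaves $C$. Then $c(\bar x)$ is the set of worlds at
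infinite $B'$-distance from $x$, so $C$ is a component of $B'$. By symmetry,
the two graphs have the same components, unless one is the identity relation
and the other is connected. In the latter case $c(\bar x)=\bar x$ for all $x$,
so the connected one is complete and (i) holds.

Assume that the components are the same. On subsets of a component, $c$ is the
last erosion of that component. So on a component $C$ where the graphs differ,
they are a spider and its closure. For $y\in K_1$, the value $r(C\setminus y)$
is $3$ in the spider and $2$ in the closure. Suppose that another component is
not a clique in one of the graphs. By Lemma~\ref{lem:vis}(b) it has a visible
world $w$. By Lemma~\ref{lem:vis}(c), $B_w=B'_w$ and $r(B_w)=r'(B_w)=2$. Then
$w$ belongs to $c((C\setminus y)\cup B_w)$ for the closure but not for the
spider. This contradiction proves (ii). \epf

\noindent{\bf Proof of Theorem~\ref{th:no}.}

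Write $F(S)=c(\neg S)$. For a last erosion, this is the set of worlds farthest
from $S$.

{\em Validity of (Loop$_n$).} Put $r_i=r(\neg\alpha_i)$. The premises give
$r_i=d(\alpha_{i-1},\alpha_i)\le r_{i-1}$ for all $i$, so the $r_i$ are equal.
Then $d(\alpha_0,\alpha_1)=r_0$, which says that
$\alpha_1\subseteq F(\alpha_0)$.

{\em A family of graphs.} Let $n\ge6$ with $n+2$ a power of two. Indices are
taken modulo $n$, and $l$ is {\em distant} from $i$ if $l\notin\{i-1,i,i+1\}$.
For $1\le j\le n-1$ we define a connected graph $G_j$. For each $i$ it has
vertices $a_i$ and $b_i$, and a clique $Q_i$ containing a vertex $v_{i,l}$ for
each $l$ distant from $i$. The clique $Q_0$ is padded with further vertices so
that the total number is a power of two. The remaining edges are:
\begin{itemize}
\item those joining $b_i$ to $a_i$ and to every vertex of $Q_i$;
\item $v_{i,l}\,v_{l,i}$ for distant $i,l$;
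\item $v_{i+3,i}\,v_{i+1,i+3}$ for $0\le i<j$.
\end{itemize}
Only cliques with distant indices are joined by an edge. The only vertices with
neighbors in two cliques other than their own are the $v_{i+3,i}$ with
$0\le i<j$, and these two cliques are $Q_i$ and $Q_{i+1}$. Moreover $Q_{i+3}$
is always adjacent to both $Q_i$ and $Q_{i+1}$. Since
$d(a_i,a_l)=4+d(Q_i,Q_l)$ for $i\ne l$, we obtain
\[
d(a_i,a_l)=5\ \mbox{ for distant }i,l,\qquad
d(a_i,a_{i+1})=
\begin{cases}6&\mbox{if }0\le i<j,\\ 7&\mbox{if }j\le i<n.\end{cases}
\]

Partition the vertices into $n+2$ blocks: the singletons $a_i$, the set $P$ of
all $b_i$, and $Q=\bigcup_iQ_i$. Let $T$ be the set of all $a_i$, and let $S$
be a non-empty proper union of blocks.
\begin{itemize}
\item If $P\subseteq S$, then $F(S)=\neg S$.
\item If $Q\subseteq S$ and $P\not\subseteq S$, then $F(S)=T\setminus S$ when
this is non-empty, and $F(S)=P$ otherwise.
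\item If $S=T$, then $F(S)=Q$.
\item If $S\subsetneq T$, then $F(S)\subseteq T$. Indeed, if $a_l\notin S$ it
is strictly farther from $S$ than $b_l$ and all of $Q_l$, and if $a_l\in S$
these vertices are within distance $2$. For $|S|\ge2$ we get
$F(S)=T\setminus S$, except that $F(\{a_{l-1},a_{l+1}\})=\{a_l\}$. Finally,
\[
F(a_0)=\{a_{n-1}\},\quad F(a_j)=\{a_{j+1}\},\quad
F(a_i)=\{a_{i-1},a_{i+1}\}\ \ (i\neq0,j).
\]
\end{itemize}
Thus the unions of blocks form a Boolean subalgebra closed under the last
erosion. Taking the blocks as the worlds of a smaller language, we obtain a
selection operator $c_j$. Universal sentences pass to subalgebras, so $c_j$
satisfies every universal postulate that is valid for connected structuring
elements.

{\em Part 1.} Suppose that $c_2$ is the last erosion of a graph on the blocks.
Since $F(P)=\neg P$, the vertex $P$ is isolated or adjacent to all others. It
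is not isolated, because $P\notin F(a_0)$. So all distances are at most $2$.
From $a_0\in F(a_1)$ and $P\notin F(a_1)$ we get $d(a_0,a_1)=2$. Hence
$a_1\in F(a_0)$, which is false.

{\em Part 2.} Given finitely many valid postulates, choose $n$ such that each
has at most $n-2$ occurrences of the operator symbol. The values of $F$ listed
above do not depend on $j$, except at $a_1,\dots,a_{n-1}$. Define $c^*$ by
these common values, together with $c^*(\neg a_i)=\{a_{i-1},a_{i+1}\}$ for all
$i\neq0$. Then $c^*$ differs from $c_j$ only at $\neg a_j$.

An instance of one of the given postulates evaluates $c^*$ at no more than
$n-2$ arguments. So it avoids $\neg a_j$ for some $j\in\{1,\dots,n-1\}$. By
induction on terms, it has the same truth value for $c^*$ as for $c_j$, and is
therefore true. However, $c^*$ violates (Loop$_n$) with $\alpha_i=a_i$. \epf

\end{document}
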